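\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib,geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exam}{Example}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\E{\mathrm{E}}
\def\rk{\operatorname{rank}}
\def\tr{\operatorname{tr}}
\def\diag{\operatorname{diag}}
\def\MC{\mathcal{C}}
\def\MN{\mathcal{N}}
\def\MY{\mathcal{Y}}
\def\ME{\mathcal{E}}
\def\MF{\mathcal{F}}
\def\MW{\mathcal{W}}
\def\MA{\mathcal{A}}

\title{\textbf{Equality between two penalized least squares estimators for arbitrary penalties and arbitrary ranks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Penalized least squares estimators in a general linear model include general ridge estimators, the lasso, best subset selection and constrained least squares.
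We determine exactly when an estimator that uses the error covariance matrix coincides with one that ignores it.
The penalties need not be convex, continuous or finite, the design matrix may have any rank, and the covariance matrix may be singular.
Equality forces suitable envelopes of the penalties to split additively over the eigenspaces of the covariance matrix.
This contains the criterion of Mukasa and Tsukuda for general ridge estimators and yields an analogue of Rao's covariance structure for every penalty.
For normal errors we prove a stability inequality with optimal exponent and optimal constant.
Equality of residual sums of squares is characterized as well.
For general ridge estimators the conditions are explicit, and they settle the singular case that Mukasa and Tsukuda left open.
\\
\\
\textbf{Keywords}: General linear model, Lasso, Penalized least squares, Ridge estimator, Singular covariance matrix\\
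\textbf{Mathematics Subject Classification}: 62J05, 62J07, 62F10
\end{abstract}

\section{Introduction}\label{sec:1}
We write $\mathcal{S}^+(n)$ for the positive definite and $\mathcal{S}^N(n)$ for the positive semidefinite matrices of order $n$, and $\preceq$ for the L\"owner order.
For a matrix $M$, the symbols $M^\top$, $M^+$, $\MC(M)$ and $\MN(M)$ mean its transpose, Moore--Penrose inverse, column space and null space.
The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.
``Almost everywhere'' (a.e.) refers to Lebesgue measure on the space under discussion.

Our setting is the general linear model
\begin{equation}\label{glm}
y=X\beta+\varepsilon,\qquad \E[\varepsilon]=0,\qquad \mathrm{Cov}(\varepsilon)=\sigma^2\Omega ,
\end{equation}
with known $X\in\R^{n\times k}$ and $\Omega\in\mathcal{S}^N(n)$.
Nothing is assumed about the ranks of $X$ and $\Omega$, and $k$ may exceed $n$.
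With probability one, $y$ lies in $\MY=\MC(X)+\MC(\Omega)$.
We put $P_X=XX^+$ and $N=I_n-P_X$.
The question studied here is when a penalized estimator of $\beta$ that takes $\Omega$ into account can be computed as if the errors were uncorrelated and homoscedastic.

Suppose for the moment that $\rk(X)=k<n$ and $\Omega\in\mathcal{S}^+(n)$.
For the general ridge estimators $\hat\beta(\Phi,K)=(X^\top\Phi^{-1}X+K)^{-1}X^\top\Phi^{-1}y$ with $K\in\mathcal{S}^N(k)$, the question is when
\begin{equation}\label{R2E}
\hat\beta(\Omega,K_1)=\hat\beta(I_n,K_2)\quad\text{for all } y\in\R^n .
\end{equation}
The case $K_1=K_2=0$ goes back to \cite{A48}; see \cite{PS89} for its history.
There the answer is $\MC(\Omega X)\subseteq\MC(X)$, even in singular models \citep{Z67,K68}.
Equivalently, $\Omega$ has the structure found by \cite{R67},
\begin{equation}\label{Rao}
\Omega=\Gamma_1+\Gamma_0,\qquad \Gamma_0,\Gamma_1\in\mathcal{S}^N(n),\quad \MC(\Gamma_1)\subseteq\MC(X),\quad \MC(\Gamma_0)\subseteq\MC(X)^\perp .
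\end{equation}
\cite{TK20} extended \eqref{Rao} to general $K_1$ and $K_2$.
Building on their result, \citet[Theorem 3.1]{MT25} proved that \eqref{R2E} is equivalent to
\begin{equation}\label{MT}
X=\Omega XG,\quad K_1=K_2G\quad\text{for some } G\in\R^{k\times k}.
\end{equation}
They also gave a criterion in terms of biases, characterized equality of the residual sums of squares, and proposed the case of singular $\Omega$ and rank-deficient $X$ for future work.
Since then, \cite{M25} has treated Bayes linear estimators, and \cite{M26} has restated \eqref{MT} for $K_1=K_2$ as a commutation relation and applied it to spatial error models.
The latter paper again lists the singular case as open.
These four papers all concern linear estimators in models of full rank.

We remove both restrictions.
For $\Phi\in\mathcal{S}^N(n)$, let $q_\Phi(r)=r^\top\Phi^+r$ if $r\in\MC(\Phi)$ and $q_\Phi(r)=\infty$ otherwise.
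The infinite value says, as usual in singular models, that error-free linear combinations of the observations must be fitted exactly.
A \emph{penalty} is any function $f:\R^k\to[0,\infty]$ that is not identically $\infty$.
Let $\hat B(y;\Phi,f)$ be the set of $b\in\R^k$ at which
\[
q_\Phi(y-Xb)+f(b)
\]
is finite and minimal.
The choice $f(b)=b^\top Kb$ gives general ridge estimators, and $f=q_K$ gives Bayes linear estimators.
The lasso, nonconvex selection penalties and arbitrary constraints are also included.
Given penalties $f_1$ and $f_2$, put $\Phi_1=\Omega$, $\Phi_2=I_n$ and $\hat B_i(y)=\hat B(y;\Phi_i,f_i)$.
We study the equality
\begin{equation}\label{EQ}
\hat B_1(y)=\hat B_2(y)\quad\text{for all } y\in\MY .
\end{equation}
Our only standing assumption is that the second estimator exists, that is, $\hat B_2(y)\neq\emptyset$ for all $y$.

Section~\ref{sec:2} collects the tools.
In Section~\ref{sec:3}, Theorem~\ref{main} characterizes \eqref{EQ}.
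For finite convex penalties and $\rk(X)=k$, the condition reads
\[
\Omega X=XH,\quad \nabla f_2=H^\top\nabla f_1\ \text{ a.e.}\quad\text{for some } H\in\R^{k\times k},
\]
and \eqref{MT} is its quadratic, nonsingular case.
Theorem~\ref{structure} then lists, for given $X$ and $f_2$, all $\Omega$ for which \eqref{EQ} can hold.
For the lasso with standardized, nonparallel columns, each individual column of $X$ has to be an eigenvector of $\Omega$.
Theorem~\ref{stable} shows that approximate equality forces approximate splitting, with a sharp bound.
Section~\ref{sec:4} treats residual sums of squares without rank assumptions, and Section~\ref{sec:5} contains examples.

\section{Preliminaries}\label{sec:2}
This section recalls two known facts, with proofs in the form that we need.

An estimator does not determine a nonconvex penalty, so we pass to an envelope.
Fix $\Phi$ and $f$.
With $\inf\emptyset=\infty$, define on $\R^n$
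\[
p(\mu)=\inf\{f(b):Xb=\mu\},\qquad e(y)=\inf_\mu\{q_\Phi(y-\mu)+p(\mu)\},\qquad Q(\mu)=\mu^\top\Phi^+\mu .
\]
The \emph{effective penalty} $h$ is defined by requiring that, on every coset of $\MC(\Phi)$, the function $h+Q$ be the largest lower semicontinuous convex minorant of $p+Q$.
For $\Phi=I_n$, this is the proximal hull of $p$ \citep[Example 1.44]{RW98}.
Let $M(y)$ be the set of $\mu$ at which $q_\Phi(y-\mu)+h(\mu)$ is finite and minimal.
Let $R=\bigcup_y\hat B(y;\Phi,f)$ be the range of the estimator.
The next lemma is standard conjugate duality; compare \cite{Mo65} and \cite{GN20}.

\begin{lem}\label{dual}
(i) We have $0\le h\le p$, $h=\infty$ outside $\MC(X)$, and
\begin{equation}\label{conj}
e(y)=\inf_\mu\{q_\Phi(y-\mu)+h(\mu)\},\qquad
h(\mu)=\sup_{y\in\mu+\MC(\Phi)}\{e(y)-q_\Phi(y-\mu)\}.
\end{equation}
On each coset of $\MC(\Phi)$, either $e\equiv\infty$, or $Q-e$ is finite and convex, so that $e$ is locally Lipschitz.\\
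(ii) $\hat B(y;\Phi,f)=\{b: Xb\in M(y),\ f(b)=h(Xb)\}=\{b\in R:Xb\in M(y)\}$.\\
(iii) If $b\in\hat B(y;\Phi,f)$, $v\in\MC(\Phi)$, and the two-sided derivative $\partial_ve(y)$ exists, then $\partial_ve(y)=2v^\top\Phi^+(y-Xb)$.\\
(iv) If $f$ is finite, then $h$ is finite on $\MC(X)$ and $R=\{b:f(b)=h(Xb)\}$.
If $f$ is finite and convex, then $h=p$.
\end{lem}

\begin{proof}
(i) A coset on which $p\equiv\infty$ has $e\equiv h\equiv\infty$.
On any other coset $e$ is finite, and
\[
Q(y)-e(y)=\sup_\mu\{2y^\top\Phi^+\mu-(p+Q)(\mu)\},
\]
where $y$ and $\mu$ range over the coset.
Take the point of the coset lying in $\MN(\Phi)$ as its origin.
Then $2y^\top\Phi^+\mu$ is an inner product, and $Q-e$ is the Fenchel conjugate of $p+Q$.
Thus $Q-e$ is convex, and by the biconjugation theorem $Q-e$ and $h+Q$ are conjugate to each other.
This is \eqref{conj}, and taking $y=\mu$ gives $h\ge e\ge0$.
The function equal to $0$ on $\MC(X)$ and to $\infty$ elsewhere is a closed convex minorant of $p+Q$, so $h=\infty$ outside $\MC(X)$.

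(ii) For every $b$,
\[
q_\Phi(y-Xb)+f(b)\ge q_\Phi(y-Xb)+h(Xb)\ge e(y),
\]
and $b\in\hat B(y;\Phi,f)$ means that the three terms are equal and finite.
This gives the first equality.
It follows that $f(b)=h(Xb)$ on $R$, which gives the second.

(iii) We have $e(y+tv)\le q_\Phi(y+tv-Xb)+f(b)$ for all real $t$, with equality at $t=0$.

(iv) If $f$ is finite, then $h\le p<\infty$ on $\MC(X)$.
On the coset through $\mu\in\MC(X)$, the domain of the convex function $h+Q$ is therefore an affine set, and $h+Q$ has a subgradient at $\mu$.
Writing it as $2\Phi^+y$ with $y$ in the coset, we get $\mu\in M(y)$.
The formula for $R$ now follows from (ii).
If $f$ is also convex, then $p$ is finite and convex on $\MC(X)$, so $p+Q$ is already closed and convex.
\end{proof}

We write $p_i,e_i,h_i,M_i,R_i$ for these objects when $(\Phi,f)=(\Phi_i,f_i)$.
Since $\hat B_1(y)=\emptyset$ for $y\notin\MY$ and $\hat B_2(y)=\hat B_2(P_Xy)$, we have $R_i=\bigcup_{y\in\MY}\hat B_i(y)$.
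Moreover,
\begin{equation}\label{off}
e_2(y+w)=e_2(y)+\|w\|^2\qquad(y\in\MY,\ w\in\MY^\perp).
\end{equation}
Hence, for $\mu\in\MY$, the supremum for $h_2(\mu)$ in \eqref{conj} may be restricted to $y\in\MY$.

The second lemma concerns the equation $\nabla v=A\nabla u$, which \cite{JO90} solved for a general constant matrix.
We need only symmetric $A$, but without smoothness.
From now on, second and third derivatives are taken in the sense of distributions.

\begin{lem}\label{split}
Let $A$ be a symmetric operator on a Euclidean space, with distinct eigenvalues $a_j$ and eigenprojectors $\Pi_j$.
For a continuous function $u$, put $u_j(z)=u(\Pi_jz)-u(0)$, and call $u$ \emph{additive} if $u=u(0)+\sum_ju_j$.\\
(i) The function $u$ is additive if and only if $A$ commutes with $\nabla^2u$.\\
(ii) Locally Lipschitz functions $u$ and $v$ satisfy $\nabla v=A\nabla u$ a.e.\ if and only if $u$ is additive and $v=v(0)+\sum_ja_ju_j$.
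\end{lem}

\begin{proof}
Commutation means that $\Pi_i(\nabla^2u)\Pi_j=0$ for $i\ne j$, which clearly holds for additive $u$.
Conversely, these equations pass to the mollifications of $u$, which are smooth and hence additive by integration.
Letting them converge to $u$ proves (i).

If $u$ is locally Lipschitz and additive, then $\nabla u_j=\Pi_j\nabla u$, and so $\nabla(\sum_ja_ju_j)=A\nabla u$ a.e.
This proves the ``if'' part of (ii).
If $\nabla v=A\nabla u$, then $A\nabla^2u=\nabla^2v$ is symmetric, so $u$ is additive by (i).
Then $v-\sum_ja_ju_j$ has zero gradient a.e.\ and is constant.
\end{proof}

\section{Equality between two penalized estimators}\label{sec:3}
Let $\omega_1,\dots,\omega_m$ be the distinct positive eigenvalues of $\Omega$, with eigenspaces $\ME_1,\dots,\ME_m$.
Put $\ME_0=\MY\cap\MN(\Omega)$, and let $P_j$ be the orthogonal projector onto $\ME_j$.
Then $\MY=\ME_0\oplus\dots\oplus\ME_m$ and $\MN(\Omega)=\ME_0\oplus\MY^\perp$.
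Our first main result is the following.

\begin{thm}\label{main}
For arbitrary $X$, $\Omega$, $f_1$ and $f_2$, the equality \eqref{EQ} holds if and only if $R_1=R_2$ and
\begin{equation}\label{cond}
h_1(\mu)=\sum_{j=0}^mg_j(P_j\mu),\qquad h_2(\mu)=c+\sum_{j=1}^m\omega_j\,g_j(P_j\mu)\qquad(\mu\in\MY)
\end{equation}
for some $c\in\R$ and some functions $g_0:\ME_0\to\R$ and $g_j:\ME_j\to(-\infty,\infty]$, $1\le j\le m$.
If $f_2$ is finite, then \eqref{cond} implies $\MC(\Omega X)\subseteq\MC(X)$.
\end{thm}

\begin{proof}
Assume \eqref{EQ}.
Then $R_1=R_2$.
For $y\in\MY$, choose $b(y)\in\hat B_1(y)=\hat B_2(y)$ and put $r(y)=y-Xb(y)$.
The first criterion is finite at $b(y)$, so $e_1(y)<\infty$ and $r(y)\in\MC(\Omega)$.
By Rademacher's theorem and Lemma~\ref{dual}(iii), each $v\in\ME_0$ satisfies $\partial_ve_2=2v^\top r=0$ a.e.\ on $\MY$.
Since $e_2$ is locally Lipschitz, $e_2(y+v)=e_2(y)$ for all $y\in\MY$ and $v\in\ME_0$.

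Now fix $a\in\ME_0$.
On $\MC(\Omega)$, the functions $z\mapsto e_2(a+z)=e_2(z)$ and $z\mapsto e_1(a+z)$ are locally Lipschitz.
By Lemma~\ref{dual}(iii), their gradients are a.e.\ equal to $2r(a+z)$ and $2\Omega^+r(a+z)$.
Apply Lemma~\ref{split}(ii) on $\MC(\Omega)$ with $A=\Omega^+$.
Put $c=e_2(0)$ and $\epsilon_j=(e_2-c)/\omega_j$ on $\ME_j$; these do not depend on $a$.
With $g_0=e_1|_{\ME_0}$, we obtain for all $y\in\MY$
\begin{align}
e_2(y)&=c+\sum_{j=1}^m\omega_j\epsilon_j(P_jy),\label{e2}\\
e_1(y)&=g_0(P_0y)+\sum_{j=1}^m\epsilon_j(P_jy).\label{e1}
\end{align}
When \eqref{e2} and \eqref{e1} are inserted into the second formula of \eqref{conj}, the suprema separate over the spaces $\ME_j$.
This gives \eqref{cond} with
\begin{equation}\label{gj}
g_j(x)=\sup_{z\in\ME_j}\{\epsilon_j(z)-\omega_j^{-1}\|z-x\|^2\}\qquad(1\le j\le m).
\end{equation}

Conversely, assume \eqref{cond} and $R_1=R_2$, and let $y\in\MY$.
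For $j\ge1$ and $x\in\ME_j$, put $O_j(x)=\|P_jy-x\|^2+\omega_jg_j(x)$.
For $\mu\in\MY$,
\begin{align*}
\|y-\mu\|^2+h_2(\mu)&=c+\|P_0(y-\mu)\|^2+\sum_{j=1}^mO_j(P_j\mu),\\
q_\Omega(y-\mu)+h_1(\mu)&=
\begin{cases}
g_0(P_0y)+\sum_{j=1}^m\omega_j^{-1}O_j(P_j\mu)&\text{if }P_0\mu=P_0y,\\
\infty&\text{otherwise.}
\end{cases}
\end{align*}
Both left-hand sides are infinite outside $\MY$.
Hence $M_1(y)$ and $M_2(y)$ both consist of those $\mu\in\MY$ for which $P_0\mu=P_0y$ and every $O_j$ has a finite minimum at $P_j\mu$.
Lemma~\ref{dual}(ii) now gives \eqref{EQ}.

Finally, let $f_2$ be finite and let \eqref{cond} hold.
The set where $h_2$ is finite is
\[
\MC(X)=\ME_0+\{g_1<\infty\}+\dots+\{g_m<\infty\}.
\]
It contains $0$, so every summand contains $0$.
Thus $P_j\MC(X)\subseteq\MC(X)$ for all $j$, and $\MC(\Omega X)\subseteq\MC(X)$.
\end{proof}

\begin{rem}
For finite penalties, Lemma~\ref{dual}(iv) shows that $R_1=R_2$ means that the gaps $f_i(b)-h_i(Xb)$ vanish at the same points.
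For finite convex penalties, it means that $f_1$ and $f_2$ have the same minimizers on each set $\{b:Xb=\mu\}$.
Example~\ref{ex:hard} shows that this condition cannot be omitted, and that $h_i$ cannot in general be replaced by $p_i$ in \eqref{cond}.
\end{rem}

For convex penalties, the criterion takes the shape of \eqref{MT}.

\begin{cor}\label{convex}
Let $\rk(X)=k$, and let $f_1$ and $f_2$ be finite and convex.
Then \eqref{EQ} holds if and only if
\begin{equation}\label{grad}
\Omega X=XH,\quad\nabla f_2=H^\top\nabla f_1\ \text{ a.e.}\quad\text{for some }H\in\R^{k\times k}.
\end{equation}
\end{cor}

\begin{proof}
By Lemma~\ref{dual}(iv), $f_i(b)=h_i(Xb)$ and $R_i=\R^k$, so \eqref{EQ} is equivalent to \eqref{cond}.
Both \eqref{cond} and \eqref{grad} imply that $\Omega X=XH$ for a unique $H$, so we assume this.
Then each $P_j$ maps $\MC(X)$ into itself, and $\ME_0=P_0\MC(X)\subseteq\MC(X)$.
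Since $H^\top X^\top=X^\top\Omega$, the gradient identity in \eqref{grad} says that the restrictions of $h_1$ and $h_2$ to $\MC(X)$ satisfy $\nabla h_2=\Omega\nabla h_1$ a.e.
By Lemma~\ref{split}(ii), this is equivalent to \eqref{cond} on $\MC(X)$.
The latter extends to $\MY$ on setting $g_j=\infty$ on $\ME_j\setminus\MC(X)$.
\end{proof}

\begin{rem}
For $f_i(b)=b^\top K_ib$, condition \eqref{grad} is $\Omega X=XH$, $K_2=K_1H$.
If $\Omega$ is nonsingular, so is $H$, and $G=H^{-1}$ gives \eqref{MT}.
Thus Theorem 3.1 of \cite{MT25} is a special case of Theorem~\ref{main}.
\end{rem}

For general ridge estimators, the rank condition on $X$ can be dropped from the matrix criterion too.
The shortest proof uses bordered normal equations of the kind familiar from \cite{R71}.

\begin{prop}\label{ridge}
Let $f_i(b)=b^\top K_ib$ with $K_i\in\mathcal{S}^N(k)$, and let $X$ and $\Omega$ have any ranks.
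Then \eqref{EQ} holds if and only if $\rk(X^\top\ \ K_1)=\rk(X^\top\ \ K_2)$ and
\begin{equation}\label{Hcond}
\Omega X=XH,\quad K_2=K_1H\quad\text{for some }H\in\R^{k\times k}.
\end{equation}
\end{prop}

\begin{proof}
For $y\in\MY$, the first problem amounts to minimizing $\|s\|^2+b^\top K_1b$ on the nonempty affine set $\{(b,s):Xb+\Omega^{1/2}s=y\}$.
The minimum is attained, and Lagrange's conditions show that $b\in\hat B_1(y)$ if and only if
\[
y=Xb+\Omega u,\quad X^\top u=K_1b\quad\text{for some }u\in\R^n .
\]
Also, $b\in\hat B_2(y)$ if and only if $X^\top(y-Xb)=K_2b$.
Thus $\hat B_1(y)\subseteq\hat B_2(y)$ for all $y\in\MY$ exactly when $X^\top u=K_1b$ implies $X^\top\Omega u=K_2b$.
This inclusion of null spaces means that $(X^\top\Omega\ \ K_2)=H^\top(X^\top\ \ K_1)$ for some $H$, which is \eqref{Hcond}.
By strict convexity in the residual and in $K_i^{1/2}b$, the set $\hat B_i(y)$ is a translate of $\MN(X)\cap\MN(K_i)$.
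So the inclusion is an equality precisely when the two ranks agree.
\end{proof}

For a linear estimator, the value at $y=X\beta$ is the expectation.
The next corollary therefore extends the bias criterion of \citet[Theorem 3.5]{MT25}.

\begin{cor}\label{bias}
If $f_2$ is finite, then \eqref{EQ} holds if and only if $\Omega$ has the form \eqref{Rao} and $\hat B_1(X\beta)=\hat B_2(X\beta)$ for all $\beta\in\R^k$.
\end{cor}

\begin{proof}
Necessity follows from Theorem~\ref{main}.
Under \eqref{Rao}, $\Omega$ commutes with $N$.
For $y\in\MY$ we then have $Ny\in\MC(\Omega)$ and $q_\Omega(y-Xb)=q_\Omega(Ny)+q_\Omega(P_Xy-Xb)$.
Hence $\hat B_i(y)=\hat B_i(P_Xy)$ for $i=1,2$, which proves sufficiency.
\end{proof}

We next fix $X$ and $f_2$ and ask for which $\Omega$ some penalty $f_1$ achieves \eqref{EQ}.
By Lemma~\ref{dual}, the function $\psi(y)=\{\|y\|^2-e_2(y)\}/2$ is convex, and the fitted value $\hat\mu_2(y)\in X\hat B_2(y)$ equals $\nabla\psi(y)$ a.e.
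Put
\[
J=\nabla^2\psi,\qquad \MF(\theta)=\{v\in\R^n:Jv=\theta v\}\quad(\theta\in\R).
\]
Thus $J$ is the Jacobian of the fitted values, which for a ridge estimator is the hat matrix.
A vector $v$ lies in $\MF(\theta)$ when $\hat\mu_2(y+tv)=\hat\mu_2(y)+t\theta v$ for all $t$ and almost all $y$.
The spaces $\MF(\theta)$ are mutually orthogonal because $J$ is symmetric.
Let $\MF$ be their sum.

\begin{prop}\label{commute}
There is a penalty $f_1$ satisfying \eqref{EQ} if and only if
\begin{equation}\label{comm}
\Omega J=J\Omega\quad\text{and}\quad\ME_0\subseteq\MF(1).
\end{equation}
\end{prop}

\begin{proof}
We have $\nabla^2e_2=2(I_n-J)$.
By Lemma~\ref{split}(i), $\Omega J=J\Omega$ means that $e_2$ is additive over the eigenspaces of $\Omega$.
Next, $v\in\MF(1)$ means that $\partial_ve_2$ is constant, and this constant must be zero because $e_2\ge0$.
So $\ME_0\subseteq\MF(1)$ means that $e_2$ is invariant under translation by $\ME_0$.
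In view of \eqref{off}, condition \eqref{comm} is therefore equivalent to $e_2$ having the form \eqref{e2} on $\MY$.
The proof of Theorem~\ref{main} shows that this is necessary.

Conversely, \eqref{e2} gives the formula for $h_2$ in \eqref{cond}, with $g_j$ defined by \eqref{gj}.
As $h_2$ is nonnegative and somewhere finite, each $g_j$ is bounded below.
After adjusting $c$, we may assume that $g_j\ge0$.
Define a penalty by
\[
f_1(b)=\sum_{j=1}^mg_j(P_jXb)+\{f_2(b)-h_2(Xb)\}\quad\text{if }f_2(b)<\infty,
\]
and $f_1(b)=\infty$ otherwise.
Let $y\in\MY$.
As in the proof of Theorem~\ref{main}, the minimizers of $q_\Omega(y-\mu)+\sum_{j\ge1}g_j(P_j\mu)$ over $\MY$ form the set $M_2(y)$.
The term in braces is nonnegative.
By Lemma~\ref{dual}(ii), the set of $b$ at which it vanishes and $Xb\in M_2(y)$ is $\hat B_2(y)$.
This set is nonempty, so it equals $\hat B_1(y)$.
\end{proof}

Our second main result solves the commutation relation.
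The computation with third derivatives in its proof is the one by which \cite{H75} showed that the centre of a higher degree form is commutative.

\begin{thm}\label{structure}
For any $X$ and $f_2$, there is an orthogonal decomposition $\MF^\perp=\MW_1\oplus\dots\oplus\MW_s$, $s\ge0$, with the following property.
For every $\Omega\in\mathcal{S}^N(n)$, some penalty $f_1$ satisfies \eqref{EQ} if and only if $\ME_0\subseteq\MF(1)$ and
\begin{equation}\label{genRao}
\Omega=\sum_\theta\Gamma_\theta+\sum_{l=1}^s\gamma_lP_{\MW_l},\qquad
\Gamma_\theta\in\mathcal{S}^N(n),\quad\MC(\Gamma_\theta)\subseteq\MF(\theta),\quad\gamma_l\ge0,
\end{equation}
where $P_{\MW_l}$ is the orthogonal projector onto $\MW_l$.
For nonsingular $\Omega$, the condition on $\ME_0$ is void.
\end{thm}

\begin{proof}
By Proposition~\ref{commute}, it suffices to describe the space $\MA$ of symmetric matrices that commute with $J$.
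Consider the symmetric, distribution-valued trilinear form
\[
\tau(u,v,w)=\partial_u\partial_v\partial_w\psi=\partial_w(u^\top Jv).
\]
For $A\in\MA$ we have $\tau(Au,v,w)=\tau(u,Av,w)$, so by symmetry $A$ can be moved between any two arguments.
Hence, for $A,B\in\MA$,
\[
\tau(ABu,v,w)=\tau(Bu,Av,w)=\tau(u,Av,Bw)=\tau(Au,v,Bw)=\tau(BAu,v,w).
\]
With $C=AB-BA$, this says that $JC$ is a constant matrix.
Since also $JC=CJ$, the map $x\mapsto Jx$ is an ordinary symmetric operator of $\MC(C)$ into itself.
Diagonalizing it, we find
\begin{equation}\label{inF}
\MC(AB-BA)\subseteq\MF\qquad(A,B\in\MA).
\end{equation}

Every $A\in\MA$ maps each $\MF(\theta)$ into itself, and hence also preserves $\MF^\perp$.
Conversely, a symmetric $\Gamma$ with $\MC(\Gamma)\subseteq\MF(\theta)$ satisfies $J\Gamma=\theta\Gamma=\Gamma J$.
Thus $\MA$ consists of all sums $\sum_\theta\Gamma_\theta+A'$, where $\Gamma_\theta$ is symmetric with $\MC(\Gamma_\theta)\subseteq\MF(\theta)$, and $A'$ belongs to
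\[
\MA'=\{A\in\MA:\MC(A)\subseteq\MF^\perp\}.
\]
By \eqref{inF}, the members of $\MA'$ commute.
So $\MA'$ is a commutative algebra of symmetric matrices, and it contains the projector onto $\MF^\perp$.
Let $\MW_1,\dots,\MW_s$ be its joint eigenspaces in $\MF^\perp$.
Each $P_{\MW_l}$ is a polynomial in members of $\MA'$, so these projectors belong to $\MA'$ and span it.
The positive semidefinite members of $\MA$ are therefore the matrices \eqref{genRao}.
\end{proof}

\begin{rem}
For $f_2=0$ we have $J=P_X$, and \eqref{genRao} is \eqref{Rao}.
For every general ridge estimator, $J$ is constant and $s=0$.
In general, $\Omega$ has free matrix blocks only in directions in which the estimator is linear.
Each remaining component allows a single variance parameter.
\end{rem}

\begin{cor}\label{lasso}
Let $k\ge2$, and let the columns $x_1,\dots,x_k$ of $X$ have unit length, no two of them being parallel.
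Let $f_2(b)=\lambda\sum_l\phi(b_l)$ with $\lambda>0$, where $\phi(t)=|t|$ (lasso) or $\phi(t)=1\{t\ne0\}$ (best subset selection).
Some penalty $f_1$ satisfies \eqref{EQ} if and only if $\Omega x_l=\gamma_lx_l$ with $\gamma_l>0$ for every $l$.
In that case one can take $f_1(b)=\lambda\sum_l\phi(b_l)/\gamma_l$.
\end{cor}

\begin{proof}
Fix $l$ and a large $t>0$, and let $y$ be close to $tx_l$.
For the lasso, the fit $x_l(x_l^\top y-\lambda/2)$ has residual $r$ with $x_l^\top r=\lambda/2$ and $|x_i^\top r|<\lambda/2$ for $i\neq l$, so it is optimal.
For best subset selection, the fit $x_lx_l^\top y$ has criterion value below $2\lambda$, while every other support gives at least $2\lambda$.
In both cases $J=x_lx_l^\top$ on a nonempty open set.
Thus \eqref{comm} forces each $x_l$ to be an eigenvector of $\Omega$.
It also gives $\ME_0\subseteq\MF(1)\subseteq\bigcap_l\R x_l=\{0\}$, so the eigenvalues are positive.

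Conversely, suppose that each $x_l$ lies in some $\ME_j$ with $j\ge1$.
Then $\MY=\MC(\Omega)$, and the second criterion is a sum over $j$ of terms involving only the $b_l$ with $x_l\in\ME_j$.
For the stated $f_1$, the first criterion is the same sum with weights $1/\omega_j$.
\end{proof}

If the columns cannot be divided into two mutually orthogonal groups, the condition of Corollary~\ref{lasso} reduces to $\Omega X=\gamma X$ with $\gamma>0$.

We finish this section with approximate equality.
\cite{TK20} expanded the $L^2$ difference between two general ridge estimators for small penalty matrices.
The bound below is nonasymptotic and uniform in $f_1$.
Suppose that $y\sim N_n(X\beta,\sigma^2\Omega)$, that $\Omega\in\mathcal{S}^+(n)$ with $m\ge2$, and that both estimators exist for all $y$.
By Lemma~\ref{dual}(iii), the fitted values $\hat\mu_1$ and $\hat\mu_2$ are a.e.\ unique.
Put
\[
D^2=\E\|\hat\mu_1-\hat\mu_2\|^2,\qquad
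S^2=\sum_{j=1}^m\E\bigl\|P_j\hat\mu_2-\E[P_j\hat\mu_2\mid P_jy]\bigr\|^2,\qquad
\delta=\min_{i\ne j}\frac{|\omega_i-\omega_j|}{\omega_i+\omega_j}.
\]
The quantity $S$ does not involve $f_1$.
It vanishes exactly when $P_iJP_j=0$ for $i\ne j$.
By Proposition~\ref{commute}, this happens exactly when \eqref{EQ} can be achieved.

\begin{thm}\label{stable}
In this setting, let $f_2$ be convex and $f_1$ arbitrary.
Then $0\preceq J\preceq I_n$, the degrees of freedom $\nu=\E[\tr J(y)]$ are at most $\rk(X)$, and
\begin{equation}\label{stab}
S^2\le\frac{\sigma}{\delta}\sqrt{\omega_{\max}\,\nu\Bigl(1-\frac\nu n\Bigr)}\;D,\qquad \omega_{\max}=\max_j\omega_j .
\end{equation}
The right-hand side cannot be multiplied by a universal constant less than one.
Even for fixed $X$, $\Omega$, $\beta$ and $\sigma$, there is in general no bound $S^2\le CD^\rho$ with $\rho>1$ and $C$ independent of the penalties.
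\end{thm}

\begin{proof}
Convexity of $f_2$ makes $e_2$ convex.
Since $\psi$ is convex too, $J$ is a bounded function with $0\preceq J\preceq I_n$.
As $\psi(y)=\psi(P_Xy)$, we get $\nu\le\rk(X)$.
Also,
\begin{equation}\label{hess}
\E\|J-(\nu/n)I_n\|_F^2=\E[\tr J^2]-\nu^2/n\le\nu(1-\nu/n).
\end{equation}
Put $\psi_1(y)=\{y^\top\Omega^{-1}y-e_1(y)\}/2$.
By Lemma~\ref{dual}, $\hat\mu_1=\Omega\nabla\psi_1$ and $\hat\mu_2=\nabla\psi$ a.e.
The functions $\psi$ and $\psi_1$ are convex and of at most quadratic growth, so their gradients grow at most linearly.

Choose orthonormal coordinates with $\Omega=\diag(d_1,\dots,d_n)$.
Let $\eta_\alpha$, $\alpha\in\{0,1,\dots\}^n$, be the orthonormal Hermite polynomials in $\sigma^{-1}\Omega^{-1/2}(y-X\beta)$.
Expand $\psi=\sum a_\alpha\eta_\alpha$ and $\psi_1=\sum c_\alpha\eta_\alpha$.
With $\iota_i$ the $i$th unit multi-index,
\[
\partial\eta_\alpha/\partial y_i=\sigma^{-1}\sqrt{\alpha_i/d_i}\;\eta_{\alpha-\iota_i}.
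\]
By Gaussian integration by parts, the expansions of $\nabla\psi$, $\nabla\psi_1$ and $J$ are obtained by differentiating termwise.

Call $\alpha$ \emph{mixed} if the numbers $d_i$ with $\alpha_i>0$ are not all equal, and let $\sum'$ denote summation over mixed $\alpha$.
Put $s_\alpha=\sum_i\alpha_i/d_i$ and $t_\alpha=s_\alpha^2-\sum_i\alpha_i/d_i^2$.
Parseval's identity gives
\begin{gather}
\sigma^2D^2=\sum_\alpha\sum_i\frac{\alpha_i}{d_i}(a_\alpha-d_ic_\alpha)^2,\qquad
\sigma^2S^2={\sum}'s_\alpha a_\alpha^2,\label{pars1}\\
\sigma^4\,\E\|J-(\nu/n)I_n\|_F^2\ge{\sum}'t_\alpha a_\alpha^2 .\label{pars2}
\end{gather}
For the formula for $S$, let $d_i=\omega_j$ and $\alpha_i>0$.
Then conditioning on $P_jy$ annihilates $\eta_{\alpha-\iota_i}$ if $\alpha$ is mixed, and fixes it otherwise.
For \eqref{pars2}, note that subtracting $(\nu/n)I_n$ changes only the terms with $\alpha=2\iota_i$, and these are not mixed.

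Fix a mixed $\alpha$, and let $d<d'$ be the smallest and largest $d_i$ with $\alpha_i>0$.
Keeping two terms and minimizing over $c_\alpha$ gives
\[
\sum_i\frac{\alpha_i}{d_i}(a_\alpha-d_ic_\alpha)^2
\ge\frac{(a_\alpha-dc_\alpha)^2}{d}+\frac{(a_\alpha-d'c_\alpha)^2}{d'}
\ge\kappa_\alpha a_\alpha^2,\qquad\kappa_\alpha=\frac{(d'-d)^2}{dd'(d+d')}.
\]
Since $s_\alpha\ge1/d+1/d'$, we also have $t_\alpha\ge s_\alpha^2-s_\alpha/d\ge s_\alpha^2\,d/(d+d')$.
Therefore
\[
\kappa_\alpha t_\alpha\ge s_\alpha^2\frac{(d'-d)^2}{d'(d+d')^2}\ge\frac{\delta^2s_\alpha^2}{\omega_{\max}} .
\]
The Cauchy--Schwarz inequality now yields
\[
{\sum}'s_\alpha a_\alpha^2\le\frac{\sqrt{\omega_{\max}}}{\delta}
\Bigl({\sum}'\kappa_\alpha a_\alpha^2\Bigr)^{1/2}\Bigl({\sum}'t_\alpha a_\alpha^2\Bigr)^{1/2}.
\]
Together with \eqref{hess}--\eqref{pars2}, this proves \eqref{stab}.
The two optimality statements are proved in Examples~\ref{ex:const} and~\ref{ex:exp}.
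\end{proof}

\section{Equality between residual sums of squares}\label{sec:4}
Here $X$ and $\Omega$ again have arbitrary ranks.
Let $f_1$ and $f_2$ be finite and convex, let $f_2$ attain its minimum, and suppose that both estimators exist on $\MY$.
General ridge penalties always meet these requirements.
By strict convexity the fitted values $\hat\mu_i(y)$ are unique, and we put $RSS_i(y)=q_{\Phi_i}(y-\hat\mu_i(y))$.
We characterize the equality
\begin{equation}\label{RSS}
RSS_1(y)=RSS_2(y)\quad\text{for all }y\in\MY .
\end{equation}
For related results without a penalty, see \cite{Ka80} and \cite{G97}.

\begin{thm}\label{rss}
The equality \eqref{RSS} holds if and only if all of the following are true:
\begin{align}
&RSS_1(X\beta)=RSS_2(X\beta)\quad\text{for all }\beta\in\R^k,\label{r1}\\
&p_2(\mu+v)=p_2(\mu)\quad\text{for all }\mu\in\MC(X),\ v\in\MC(P_X\Omega N),\label{r2}\\
&N\Omega N\text{ is idempotent}.\label{r3}
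\end{align}
\end{thm}

\begin{proof}
Put $\Delta=N\Omega N$ and $L=P_X\Omega\Delta^+$.
Since $\MC(\Delta)=\MC(N\Omega)$, we have $\MY=\MC(X)\oplus\MC(\Delta)$ and $L\,\MC(\Delta)=\MC(P_X\Omega N)$.
Let $\mu,\mu'\in\MC(X)$, $w\in\MC(\Delta)$ and $u=\Delta^+w$.
Then $X^\top u=0$ and $\Omega u=w+Lw$.
Hence $\mu+w-\mu'=\Omega u+(\mu-Lw-\mu')$, where the last vector lies in $\MC(X)$ and is orthogonal to $u$.
It follows that
\[
q_\Omega(\mu+w-\mu')=w^\top\Delta^+w+q_\Omega(\mu-Lw-\mu'),
\]
the two sides being infinite together.
Consequently,
\[
RSS_1(\mu+w)=w^\top\Delta^+w+RSS_1(\mu-Lw),\qquad RSS_2(\mu+w)=\|w\|^2+RSS_2(\mu).
\]
So \eqref{RSS} is equivalent to \eqref{r1} together with
\[
RSS_2(\mu-Lw)-RSS_2(\mu)=\|w\|^2-w^\top\Delta^+w\qquad(\mu\in\MC(X),\ w\in\MC(\Delta)).
\]
Replacing $(\mu,w)$ by $(\mu-Lw,-w)$ changes the sign of the left side and leaves the right side unchanged.
The identity therefore holds if and only if both sides vanish identically.
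For the right side, this is \eqref{r3}.

The left side clearly vanishes under \eqref{r2}.
Conversely, suppose that it vanishes.
For $\mu\in\MC(X)$, convexity shows that $RSS_2(\mu)=0$ exactly when $\mu$ minimizes $p_2$.
A minimizer $\mu^*$ exists, so $p_2$ is constant on $\mu^*+\MC(P_X\Omega N)$.
A closed convex function that is finite and constant on a line is constant on every parallel line \citep[Corollary 8.6.1]{Ro70}.
This gives \eqref{r2}.
\end{proof}

\begin{cor}\label{rssridge}
Let $f_i(b)=b^\top K_ib$ with $K_i\in\mathcal{S}^N(k)$, and let $\Pi$ be the orthogonal projector onto $\{b:Xb\in\MC(\Omega)\}$.
Put
\[
A=X^\top\Omega^+X,\qquad T_1=\{\Pi(A+K_1)\Pi\}^+,\qquad T_2=(X^\top X+K_2)^+.
\]
Then \eqref{RSS} holds if and only if
\[
K_1T_1AT_1K_1=K_2T_2X^\top XT_2K_2,\qquad \MC(P_X\Omega N)\subseteq X\MN(K_2),\qquad (N\Omega N)^2=N\Omega N .
\]
\end{cor}

\begin{proof}
For $y=X\beta$, put $z=\beta-b$.
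The first problem is to minimize $z^\top Az+(\beta-z)^\top K_1(\beta-z)$ over $z\in\MC(\Pi)$, and $z=T_1K_1\beta$ solves its normal equations.
Hence $RSS_1(X\beta)=\beta^\top K_1T_1AT_1K_1\beta$.
The same computation for $\Phi_2=I_n$ shows that \eqref{r1} is the first condition.
On $\MC(X)$, the function $p_2$ is a nonnegative quadratic form with zero set $X\MN(K_2)$, so \eqref{r2} is the second condition.
\end{proof}

\begin{rem}
If $\rk(X)=k$ and $\Omega\in\mathcal{S}^+(n)$, then $\Pi=I_k$, and the three conditions are equivalent to those of \citet[Theorem 4.1]{MT25}.
\end{rem}

\section{Examples}\label{sec:5}
The first two examples show behaviour that does not occur for ridge estimators in models of full rank.
The last two complete the proof of Theorem~\ref{stable}.

\begin{exam}[example for Proposition~\ref{ridge}]
Take
\[
X=\begin{pmatrix}1&0&0\\0&1&1\\0&0&0\end{pmatrix},\qquad
\Omega=\diag(0,2,1),\qquad K_1=I_3,\qquad K_2=\diag(0,2,2).
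\]
Condition \eqref{Hcond} holds with $H=K_2$, and both ranks equal $3$.
Indeed, both estimators are $(y_1,y_2/4,y_2/4)^\top$.
Yet neither equation in \eqref{MT} has a solution $G$.
Thus \eqref{MT} is not necessary in singular models.
\end{exam}

\begin{exam}[example for Theorem~\ref{main}]\label{ex:hard}
Let $X=I_2$, $\Omega=\diag(1,2)$ and $\phi(t)=1\{t\ne0\}$.
Take $f_1(b)=\phi(b_1)+\phi(b_2)/2$ and $f_2(b)=\phi(b_1)+\phi(b_2)$.
Both estimators are hard thresholding at level $1$.
With $g(t)=1-\max(1-|t|,0)^2$, we have
\[
h_1(\mu)=g(\mu_1)+g(\mu_2)/2,\qquad h_2(\mu)=g(\mu_1)+g(\mu_2),
\]
and $R_1=R_2=\{b:|b_1|,|b_2|\notin(0,1)\}$.
Increasing $f_1$ arbitrarily outside $R_1$ preserves \eqref{EQ}, so $p_1=f_1$ need not be additive.
Replacing $f_1$ by $h_1$ preserves \eqref{cond} but makes $R_1=\R^2$, and then \eqref{EQ} fails.
\end{exam}

\begin{exam}[the constant in Theorem~\ref{stable}]\label{ex:const}
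Let $X=I_2$, $\beta=0$, $\sigma=1$ and $\Omega=\diag(1,\omega)$ with $\omega>1$.
Let $f_2(b)=0$ if $b_1=b_2$ and $f_2(b)=\infty$ otherwise.
Both coordinates of $\hat\mu_2$ equal $(y_1+y_2)/2$, so $\nu=1$ and $S^2=(1+\omega)/4$.
The matrix
\[
V=\begin{pmatrix}1/2&\omega/(1+\omega)\\ \omega/(1+\omega)&\omega/2\end{pmatrix}
\]
satisfies $0\prec V\prec\Omega$, so $K_1=V^{-1}-\Omega^{-1}$ is positive definite.
For $f_1(b)=b^\top K_1b$ we get $\hat\mu_1=V\Omega^{-1}y$, and hence
\[
\hat\mu_1-\hat\mu_2=\frac\delta2(-y_2,y_1)^\top,\qquad D^2=\frac{\delta^2(1+\omega)}4 .
\]
The ratio of the left side of \eqref{stab} to the right side is $\sqrt{(1+\omega)/(2\omega)}$, which tends to $1$ as $\omega\downarrow1$.
\end{exam}

\begin{exam}[the exponent in Theorem~\ref{stable}]\label{ex:exp}
Let $X=I_2$, $\beta=0$, $\sigma=1$ and $\Omega=\diag(1,2)$.
For $t\ge1$, put
\[
\chi(y)=\frac{\sin(ty_1)\sin y_2}{16t^2},\qquad
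\varphi_i(y)=\frac14y^\top\Phi_i^{-1}y+\chi(y),\qquad
f_i(b)=2\varphi_i^*(\Phi_i^{-1}b)-b^\top\Phi_i^{-1}b,
\]
where $\varphi_i^*$ is the Fenchel conjugate.
The operator norm of $\nabla^2\chi$ is at most $1/8$, so $\frac14\Phi_i^{-1}\preceq\nabla^2\varphi_i\preceq\frac34\Phi_i^{-1}$.
Hence $f_i$ is finite and smooth, with $\nabla^2f_i\succeq\frac23\Phi_i^{-1}$.
Since $f_i$ and its gradient vanish at $0$, it is a convex penalty.
The $i$th criterion is minimized at
\[
\hat\mu_i=\Phi_i\nabla\varphi_i(y)=y/2+\Phi_i\nabla\chi(y).
\]
Thus $\hat\mu_1-\hat\mu_2=(0,\partial\chi/\partial y_2)^\top$, and $0<D\le1/(16t^2)$.
On the other hand, $\E[\sin y_2]=0$ gives
\[
S^2\ge\E\Bigl[\Bigl(\frac{\partial\chi}{\partial y_1}\Bigr)^2\Bigr]
=\frac{\E[\cos^2(ty_1)]\,\E[\sin^2y_2]}{256t^2}
\ge\frac{1-\exp(-4)}{1024t^2}\ge\frac D{70}.
\]
As $t\to\infty$ we have $D\to0$, so $S^2\le CD^\rho$ fails for every $C$ and every $\rho>1$.
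\end{exam}

\section{Concluding remarks}\label{sec:6}
We have characterized equality of two penalized least squares estimators with no restriction on the ranks of $X$ and $\Omega$, and with none on the nonnegative penalties beyond existence of the estimator.
Proposition~\ref{ridge} and Corollaries~\ref{bias} and~\ref{rssridge} carry the three main theorems of \cite{MT25} over to singular models.
A linear transformation of \eqref{glm} allows $I_n$ to be replaced by any positive definite working covariance matrix.

Two questions remain.
Theorem~\ref{stable} uses normal errors, a nonsingular $\Omega$ and a convex $f_2$, and we do not know the best bound without these assumptions.
Also, condition \eqref{r1} has been made explicit only for quadratic penalties.

\end{document}
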